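# On metric regularity and strong metric regularity of discrete contact problems with Coulomb friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SCD semismooth\* Newton method for the discretized Signorini problem with Coulomb friction converges locally if a certain family of Newton matrices is nonsingular. We ask what the signs of their determinants mean. It is shown that the three-dimensional problem is metrically regular around a solution if and only if it is strongly metrically regular there, and that this happens exactly when all these determinants have one sign. The friction coefficient is arbitrary, and the friction disc may be replaced by any planar convex body around the origin, without any smoothness. The equivalence fails if the slip has three components. For isotropic friction it follows that the Newton matrices are nonsingular for all loads if and only if the solution is unique and Lipschitz in the load.

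**Keywords.** Aubin property, strong regularity, subspace containing derivative, coherent orientation, Signorini problem with Coulomb friction.

**AMS Subject classification.** 49J53, 65K15, 74M10, 74M15.

## 1 Introduction

After discretization, the static frictional contact of an elastic body with a rigid obstacle leads to the *generalized equation* (GE)
$$0\in H(u):=f(u)+Q(u),\qquad Q(u):=Q_{K_1}(u^1)\times\dots\times Q_{K_p}(u^p)\times\{0\}.\tag{1.1}$$
Here $u=(u^1,\dots,u^p,u^R)\in\mathbb R^n$, $p\ge1$, and $f:\mathbb R^n\to\mathbb R^n$ is continuously differentiable. Each $u^i=(v,s)\in\mathbb R^2\times\mathbb R$ consists of the slip and the gap at a contact node. For a compact convex set $K\subset\mathbb R^2$ with $0\in\operatorname{int}K$ and support function $\sigma$, we put
$$Q_K(v,s):=\{(\lambda g,-\lambda)\mid g\in\partial\sigma(v),\ -\lambda\in N_{\mathbb R_+}(s)\}.\tag{1.2}$$
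The disc of radius $\mathcal F$ gives isotropic friction with coefficient $\mathcal F$. Other sets describe anisotropic friction.

Gfrerer, Mandlmayr, Outrata and Valdman [8] introduced this formulation for the disc. They computed the subspace containing (SC) derivative of $Q$ and solved (1.1) by the SCD semismooth\* Newton method. The method converges superlinearly under *SCD regularity*, which means that $\nabla f(\bar u)X+Y$ is nonsingular for every subspace $\operatorname{rge}(X,Y)$ in the SC derivative. As noted in [8], this condition is implied by metric regularity, which is in turn implied by strong metric regularity. We determine how far apart the three notions are for (1.1).

For variational inequalities over polyhedra, the last two coincide [5] and are characterized by coherent orientation [20]. Their equivalence was extended to second-order cone programs in [3] and, by Ma and Sun [16], to all $C^2$-cone reducible sets. The paper [16] also contains a counterexample for a convex set in $\mathbb R^3$. KKT mappings of composite problems and definable prox-regular subdifferentials are studied in [10] and [18]. These results concern normal cone and subdifferential mappings, whereas $Q_K$ is not even hypomonotone [8, Remark 6.5]. The inverse function theorem for semismooth mappings [11] requires an index condition in addition to coherent orientation. Moreover, the projection onto a planar convex set need not be directionally differentiable [22], so semismoothness is not available for general $K$.

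In contact mechanics, sufficient conditions for local uniqueness were derived from Clarke's implicit function theorem in [12], and from the piecewise smooth structure of planar problems in [15]. The sensitivity analysis of three-dimensional problems in [2] assumes small friction. Sharp bounds on the friction coefficient for uniqueness under all loads were given in [1].

Our main result, Theorem 5.1, states that metric regularity and strong metric regularity of (1.1) are equivalent for all $f$ and all $K_i$. Both hold if and only if the suitably normalized Newton matrices have determinants of one sign. No index condition is needed, and the test is strictly sharper than Clarke's (Example 6.1). To our knowledge, this is new even for the disc. It also yields the equivalence for variational inequalities over products of arbitrary planar convex sets with nonempty interior (Corollary 5.2).

The proof borrows three tools: Kummer's description of Lipschitz invertibility by secants [14], the lamination hull from the calculus of variations [4], and a theorem on the branch set of a quasiregular mapping [17]. The last one plays the role that the branching number criterion of Kuhn and Löwen plays for piecewise affine mappings [13].

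The paper is organized as follows. Section 2 collects the background. Section 3 describes the SC derivative of $Q_K$, and Section 4 relates it to the normals and secants of the graph. The main theorem is proved in Section 5 and applied to isotropic friction in Section 6. The Appendix shows that the dimension of the slip cannot be raised.

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the unit disc, $t^\perp$ for a unit vector orthogonal to $t\in\mathbb R^2$, and $\mathcal H^k$ for the $k$-dimensional Hausdorff measure. Products of graphs and of subspaces are understood after the obvious reordering of coordinates.

## 2 Preliminaries

For a closed set $S$, the symbols $T_S$, $\widehat N_S$ and $N_S$ denote the tangent, regular normal and limiting normal cones [21]. The *paratingent cone* $T^P_S(\bar x)$ consists of all limits of $(x_k-x_k')/h_k$, where $h_k>0$ and $x_k,x'_k\to\bar x$ in $S$. Let $\mathcal Z_m$ be the space of $m$-dimensional subspaces of $\mathbb R^m\times\mathbb R^m$.

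**Definition 2.1.** Let $F:\mathbb R^m\rightrightarrows\mathbb R^m$ have a closed graph containing $(\bar x,\bar y)$.

1. $F$ is *metrically regular* around $(\bar x,\bar y)$ if, for some $\kappa\geq0$, one has $\operatorname{dist}(x,F^{-1}(y))\le\kappa\operatorname{dist}(y,F(x))$ for all $(x,y)$ near $(\bar x,\bar y)$. Equivalently, $F^{-1}$ has the Aubin property.
2. $F$ is *strongly metrically regular* around $(\bar x,\bar y)$ if $F^{-1}$ has a single-valued Lipschitz localization around $(\bar y,\bar x)$.
3. A point of $\operatorname{gph}F$ is *smooth* if the tangent cone there belongs to $\mathcal Z_m$. The *SC derivative* $\mathcal SF(\bar x,\bar y)$ is the set of limits of tangent spaces at smooth points tending to $(\bar x,\bar y)$, see [9].

Passing to the limit in regular normal cones gives
$$L^\perp\subset N_{\operatorname{gph}F}(\bar x,\bar y)\qquad\text{for all }L\in\mathcal SF(\bar x,\bar y).\tag{2.1}$$
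Let $\bar w\in Q(\bar u)$, $\bar y=f(\bar u)+\bar w$ and $A=\nabla f(\bar u)$. By the Mordukhovich criterion [21, Theorem 9.43], $H$ is metrically regular around $(\bar u,\bar y)$ if and only if
$$(A^Tq,q)\in N_{\operatorname{gph}Q}(\bar u,\bar w)\ \Rightarrow\ q=0.\tag{2.2}$$

**Theorem 2.2.** *Let $U\subset\mathbb R^n$, $n\ge3$, be an open ball, and let $\Phi:U\to\mathbb R^n$ be Lipschitz with $\det\nabla\Phi\ge c>0$ almost everywhere. Let $B_\Phi$ be the set of points at which $\Phi$ is not a local homeomorphism. If $\mathcal H^{n-2}(\Phi(B_\Phi))=0$, then $B_\Phi=\emptyset$.*

Indeed, $\Phi$ is quasiregular and nonconstant, hence discrete and open by Reshetnyak's theorem [19, Theorem I.4.1]. For such mappings the assertion is due to Martio, Rickman and Väisälä [17], see also [19, Proposition III.5.3].

## 3 On the SC derivative of the friction mapping

### 3.1 Basic properties

Fix $K$, put $\Gamma:=\operatorname{gph}Q_K$, and write $\mathcal S(\zeta):=\mathcal SQ_K(\zeta)$. The points of $\Gamma$ are
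$$\zeta=(v,s,\lambda g,-\lambda),\qquad g\in K,\quad v\in N_K(g),\quad s,\lambda\ge0,\quad s\lambda=0.$$
The following lemma is [8, Proposition 6.4] for a general set $K$.

**Lemma 3.1.** *The resolvent $(I+Q_K)^{-1}$ is single-valued and Lipschitz on $\mathbb R^3$.*

*Proof.* The equation $(v+\lambda g,s-\lambda)=(z_{12},z_3)$ means that $s=\max\{z_3,0\}$, that $\lambda=\max\{-z_3,0\}$, and that $\lambda g$ is the projection of $z_{12}$ onto $\lambda K$. For two points we have $\langle v-v',g-g'\rangle\ge0$, and therefore
$$\|v-v'\|\le\|v-v'+\lambda'(g-g')\|\le\|z_{12}-z'_{12}\|+|\lambda-\lambda'|\,\|g\|.\qquad\square$$

Thus $J:=(I+Q)^{-1}$ is Lipschitz. A point $(u,w)\in\operatorname{gph}Q$ is smooth exactly when $J$ is differentiable at $u+w$, and the tangent space is then $\operatorname{rge}(\nabla J,I-\nabla J)$. Consequently, $\mathcal SQ$ is outer semicontinuous, and its values are nonempty and lie in one compact subset of
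$$\mathcal Z_n^+:=\{\operatorname{rge}(X,Y)\in\mathcal Z_n\mid X+Y\text{ is nonsingular}\}.$$
With $L^R:=\mathbb R^{n-3p}\times\{0\}$ we have (cf. [8, Proposition 3.5])
$$\mathcal SQ(u,w)=\{L_1\times\dots\times L_p\times L^R\mid L_i\in\mathcal SQ_{K_i}(u^i,w^i)\}.\tag{3.1}$$
For $L=\operatorname{rge}(X,Y)\in\mathcal Z_n^+$ and an $n\times n$ matrix $A$, define
$$\Delta_A(L):=\frac{\det(AX+Y)}{\det(X+Y)}.\tag{3.2}$$
This number does not depend on the basis and is continuous in $L$. SCD regularity of $H$ says that $\Delta_{\nabla f(\bar u)}$ has no zero on $\mathcal SQ(\bar u,\bar w)$ [8, Proposition 5.2].

We call $\zeta\in\Gamma$

- *free* if $s>0$,
- *sticking* if $\lambda>0$ and $g\in\operatorname{int}K$,
- *sliding* if $\lambda>0$ and $v\ne0$.

These three sets are open in $\Gamma$, and their union is dense. The tangent spaces at free and at sticking points are $L^{\rm fr}:=\mathbb R^3\times\{0\}$ and $L^{\rm st}:=\{0\}\times\mathbb R^3$.

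To describe the other points, parametrize the $C^1$ boundary of $K+\mathbb B$ counterclockwise by arc length $\tau\in\mathbb T$, where $\mathbb T$ is a circle. Write the boundary point as $g(\tau)+e(\tau)$, where $g(\tau)$ is its projection onto $K$, and let $t(\tau)$ be the unit tangent. Every pair $(g,e)$ with $e\in N_K(g)$ and $\|e\|=1$ occurs exactly once.

The functions $e$ and $g$ are 1-Lipschitz, and $e$ turns monotonically. Call $\tau$ *regular* if $e$ is differentiable at $\tau$. Then
$$\dot e=a\,t,\qquad\dot g=b\,t,\qquad a,b\ge0,\quad a+b=1.$$
The points of $\Gamma$ that are neither free nor sticking are
$$\zeta(\rho,\lambda,\tau):=(\rho e(\tau),0,\lambda g(\tau),-\lambda),\qquad\rho,\lambda\ge0.$$
For $\rho,\lambda>0$, this is a locally bi-Lipschitz parametrization of the sliding points.

Call $M\in\mathcal Z_2$ *monotone* if $\langle x,y\rangle\ge0$ for all $(x,y)\in M$. For such $M$ and $g\in\mathbb R^2$, put
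$$L(M,g):=\{(x,0,y+\mu g,-\mu)\mid(x,y)\in M,\ \mu\in\mathbb R\}.$$
This subspace contains no nonzero vector of the form $(\xi,-\xi)$, so it belongs to $\mathcal Z_3^+$. We will use $M_0:=\mathbb R^2\times\{0\}$, $M_\infty:=\{0\}\times\mathbb R^2$ and, for a unit vector $t$ and $\beta\in[0,1]$,
$$M(t,\beta):=\operatorname{span}\{(t^\perp,0),\ ((1-\beta)t,\beta t)\}.$$
Note that $M(t,0)=M_0$ and $L(M_\infty,g)=L^{\rm st}$.

**Lemma 3.2.** *The smooth points of $\Gamma$ are the free points, the sticking points, and the sliding points $\zeta(\rho,\lambda,\tau)$ with regular $\tau$. At the latter, the tangent space is*
$$L\big(M(t(\tau),\beta),g(\tau)\big),\qquad\beta=\beta(\rho,\lambda,\tau):=\frac{\lambda b(\tau)}{\rho a(\tau)+\lambda b(\tau)}.\tag{3.3}$$

*Proof.* For regular $\tau$, formula (3.3) gives the range of the derivative of the parametrization.

If $\tau$ is not regular, the angle of $e$ has two different derived numbers $a$ at $\tau$. Each gives, up to sign, a tangent $(\rho at,0,\lambda(1-a)t,0)$. Together with $(e,0,0,0)$ and $(0,0,g,-1)$, these are four independent vectors.

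If $s=\lambda=0$, then $(0,1,0,0)$ is a tangent and its negative is not. If $v=0$, $\lambda>0$ and $g=g(\tau)$, the same holds for $(e(\tau),0,0,0)$. This is because $\langle v',g'\rangle=\sigma(v')\ge0$ on $\Gamma$, while $\langle e(\tau),g\rangle>0$. $\square$

Let $\bar\zeta\in\Gamma$ be neither free nor sticking, and put $\bar\rho:=\|\bar v\|$ and
$$\mathcal I:=\{\tau\mid\zeta(\bar\rho,\bar\lambda,\tau)=\bar\zeta\}.$$
This set is closed and connected. It is a point if $\bar\rho,\bar\lambda>0$, and the whole circle if $\bar\zeta=0$. If $\bar\rho=0<\bar\lambda$, it is a maximal arc on which $g$ is constant. If $\bar\lambda=0<\bar\rho$, it is a maximal arc on which $e$ is constant. These arcs may degenerate to a point.

Let $\mathbb T_a$ and $\mathbb T_b$ be the closures of the sets of regular $\tau$ with $a(\tau)>0$ and $b(\tau)>0$, respectively. Outside $\mathbb T_a$ the function $e$ is locally constant, and outside $\mathbb T_b$ so is $g$. Hence the end points of $\mathcal I$ lie in $\mathbb T_b$ if $\bar\rho=0<\bar\lambda$, and in $\mathbb T_a$ if $\bar\lambda=0<\bar\rho$.

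**Lemma 3.3.**

1. *If $\bar\rho=0$, then $\mathcal S(\bar\zeta)$ contains $L^{\rm st}$ and $L(M(t(\tau),1),g(\tau))$ for all $\tau\in\mathcal I\cap\mathbb T_b$.*
2. *If $\bar\lambda=0$, then $\mathcal S(\bar\zeta)$ contains $L^{\rm fr}$ and $L(M_0,g(\tau))$ for all $\tau\in\mathcal I\cap\mathbb T_a$.*
3. *Let $\bar\zeta\ne0$, suppose $\mathcal I$ is not a point, and let $\tau\in\mathcal I$. Then $\mathcal S(\bar\zeta)$ contains $L(M_0,g(\tau))$ if $\bar\rho=0$, and $L(M(t(\tau),1),g(\tau))$ if $\bar\lambda=0$.*

*Proof.* In case 1, $\bar\zeta$ is a limit of sticking points. Take also regular $\tau_k\to\tau$ with $b(\tau_k)>0$, positive $\lambda_k\to\bar\lambda$, and $\rho_k\downarrow0$ so fast that $\beta\to1$ in (3.3). Case 2 is analogous, with $\lambda_k\downarrow0$ so fast that $\beta\to0$. In case 3, the interior of $\mathcal I$ has $b=0$ if $\bar\rho=0$, and $a=0$ if $\bar\lambda=0$. $\square$

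### 3.2 Segments of subspaces

**Definition 3.4.** A *segment* is a family
$$L_\theta=W\oplus\mathbb R\big((1-\theta)a_0+\theta a_1\big)\in\mathcal Z_3^+,\qquad\theta\in[0,1],$$
where $W$ is a fixed two-dimensional subspace. The *hull* $\mathcal L(\zeta)$ is the smallest subset of $\mathcal Z_3^+$ that contains $\mathcal S(\zeta)$ and contains every segment whose end points it contains.

**Lemma 3.5.** *If $\Delta_A$ has a constant nonzero sign on $\mathcal SQ(u,w)$, then it has this sign at every product $L_1\times\dots\times L_p\times L^R$ with $L_i$ in the hull at $(u^i,w^i)$.*

*Proof.* Fix all factors but one, and let that factor run through a segment. In a suitable basis only one column depends on $\theta$, and it does so affinely. Hence the numerator and the denominator in (3.2) are affine in $\theta$, and the denominator has no zero. A common sign at the end points is therefore kept along the segment. Now enlarge the factors to their hulls one at a time. $\square$

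We will need the following segments.

**(S1)** The subspaces $L(M,g)$ form a segment when $g$ runs through a line segment.

**(S2)** The subspaces $L(M(t,\beta),g)$ form a segment when $\beta$ runs through a closed subinterval of $[0,1]$. Every pair $(x,y)$ with $y\in\mathbb Rt$ and $\langle x,y\rangle\ge0$ lies in some $M(t,\beta)$.

**(S3)** The data $W=\{(x,0,0,0)\mid x\in\mathbb R^2\}$, $a_0=(0,1,0,0)$ and $a_1=(0,0,-g,1)$ define a segment from $L^{\rm fr}$ to $L(M_0,g)$.

**(S4)** Let $t_1,t_2$ be independent unit vectors with dual basis $t_1^*,t_2^*$. For $\theta_1,\theta_2\in[0,1]$, the subspace
$$M_{\theta_1\theta_2}:=\operatorname{span}\{((1-\theta_j)t_j^*,\theta_jt_j)\mid j=1,2\}$$
is monotone, and $L(M_{\theta_1\theta_2},g)$ runs through a segment when one $\theta_j$ varies. The corners of the square give $M_0$, $M(t_1,1)$, $M(t_2,1)$ and $M_\infty$. A pair $(x,y)$ lies in some $M_{\theta_1\theta_2}$ whenever
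$$\langle x,t_j\rangle\langle y,t_j^*\rangle\ge0,\qquad j=1,2.\tag{3.4}$$
For $t_2=t_1^\perp$ and $\theta_1=1$, we get a family that joins $M(t_1,1)$ to $M_\infty$ and covers all $(x,y)$ with $x\perp t_1$ and $\langle x,y\rangle\ge0$.

## 4 On normals and secants of the graph

Call $L\in\mathcal Z_3^+$ *visible* at $\zeta\in\Gamma$ if $L^\perp\subset N_\Gamma(\zeta)\cup(-N_\Gamma(\zeta))$. By (2.1), all members of $\mathcal S(\zeta)$ are visible at $\zeta$.

**Proposition 4.1.** *Let $U$ be an open neighborhood of $\bar\zeta$ in $\Gamma$. Let $D:\mathcal Z_3^+\to\mathbb R$ be continuous and nonzero at every subspace that is visible at some point of $U$. Then $D$ has constant sign on $\mathcal S(\bar\zeta)$.*

*Proof.* We may assume that $\bar\zeta$ is neither free nor sticking.

*Step 1: a single sliding point.* Let $\zeta=\zeta(\rho,\lambda,\tau)\in U$ be sliding, and write $e,g,t$ for the values at $\tau$. By Lemma 3.2,
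$$\mathcal S(\zeta)=\{L(M(t,\beta),g)\mid\beta\in B\},$$
where $B$ is the compact set of limits of $\beta(\rho,\lambda,\tau_k)$ along regular $\tau_k\to\tau$. We claim that $L(M(t,\beta),g)$ is visible at $\zeta$ whenever $\min B<\beta<\max B$.

Let $\nu=(\nu_1,\nu_2,\nu_3,\nu_4)$ be orthogonal to this subspace. Then the functions
$$\epsilon_1(\tau'):=\langle\nu_1,e(\tau')\rangle,\qquad\epsilon_2(\tau'):=\langle\nu_3,g(\tau')\rangle-\nu_4$$
vanish at $\tau$. Also, the affine function $\ell(\beta'):=(1-\beta')\langle\nu_1,t\rangle+\beta'\langle\nu_3,t\rangle$ vanishes at $\beta$. If $\ell\equiv0$, then $\nu$ is orthogonal to every member of $\mathcal S(\zeta)$, and (2.1) applies.

Otherwise $\ell$ has opposite signs at $\min B$ and $\max B$. At regular $\tau'$ near $\tau$, the function $\chi(\tau'):=\langle\nu,\zeta(\rho,\lambda,\tau')\rangle$ has the derivative
$$(\rho a+\lambda b)\big[\ell(\beta(\rho,\lambda,\tau'))+o(1)\big].$$
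Thus $\chi$ is not monotone on any neighborhood of $\tau$, and it has local extrema $\tau_k\to\tau$. After passing to a subsequence and possibly replacing $\nu$ by $-\nu$, they are maxima.

Put $\zeta_k:=\zeta(\rho,\lambda,\tau_k)$. For $\zeta'=\zeta(\rho',\lambda',\tau')\to\zeta_k$ we have
$$\begin{aligned}\langle\nu,\zeta'-\zeta_k\rangle&=\chi(\tau')-\chi(\tau_k)+(\rho'-\rho)\epsilon_1(\tau')+(\lambda'-\lambda)\epsilon_2(\tau')\\&\le(\rho'-\rho)\epsilon_1(\tau_k)+(\lambda'-\lambda)\epsilon_2(\tau_k)+o(\|\zeta'-\zeta_k\|).\end{aligned}$$
Since $\rho'=\|v'\|$, this shows that
$$\nu-\epsilon_1(\tau_k)\,(e(\tau_k),0,0,0)+\epsilon_2(\tau_k)\,(0,0,0,1)\in\widehat N_\Gamma(\zeta_k).$$
Letting $k\to\infty$ gives $\nu\in N_\Gamma(\zeta)$, which proves the claim. By continuity, $D$ has constant sign on $\mathcal S(\zeta)$.

*Step 2: all nearby sliding points.* By outer semicontinuity of $\mathcal S$, the sign found in Step 1 is locally constant on the sliding points of $U$. For small $\epsilon>0$, put
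$$V:=\{\zeta(\rho,\lambda,\tau)\mid\rho,\lambda>0,\ |\rho-\bar\rho|<\epsilon,\ |\lambda-\bar\lambda|<\epsilon,\ \operatorname{dist}(\tau,\mathcal I)<\epsilon\}.$$
This set is connected, its closure lies in $U$, and it contains all sliding points near $\bar\zeta$. Hence $D$ has one sign, say positive, at all tangent spaces on $V$. It is positive at their limits too, because these are visible at points of $U$.

It remains to show that $D(L^{\rm st})>0$ if $\bar\rho=0$, and that $D(L^{\rm fr})>0$ if $\bar\lambda=0$.

*Step 3: crossing to the sticking and free points.* Let $\bar\rho=0$. Since $\mathcal I$ meets $\mathbb T_b$, there is a point $\zeta_0=\zeta(0,\lambda,\tau)\in\operatorname{cl}V$ with $\lambda>0$, $\tau$ regular, $\operatorname{dist}(\tau,\mathcal I)<\epsilon$ and $b(\tau)>0$. With $e,g,t$ evaluated at $\tau$, consider the segment given by
$$W=\operatorname{span}\{(0,0,t,0),(0,0,g,-1)\},\qquad a_0=(0,0,e,0),\qquad a_1=(e,0,0,0).$$
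It joins $L_0=L^{\rm st}$ to $L_1=L(M(t,1),g)$. The subspace $L_1$ is a limit of tangent spaces on $V$, so $D(L_1)>0$.

Points near $\zeta_0$ with $v'=0$ satisfy $\langle g'-g,e\rangle\le0$, so they lie in $\zeta_0+W-\mathbb R_+a_0$. For sliding points tending to $\zeta_0$ we have $\tau'\to\tau$, because $\dot g(\tau)\neq0$ makes $\tau$ the only parameter of $g$. Therefore
$$T_\Gamma(\zeta_0)\subset(W-\mathbb R_+a_0)\cup(W+\mathbb R_+a_1).$$
If $0<\theta<1$ and $\nu\perp L_\theta$, then $\nu\perp W$, and the numbers $\langle\nu,-a_0\rangle$ and $\langle\nu,a_1\rangle$ have the same sign. Thus $\nu$ or $-\nu$ is a regular normal at $\zeta_0$. The whole segment is visible at $\zeta_0$, and so $D(L^{\rm st})>0$.

Let $\bar\lambda=0$. In the same way, choose $\zeta_0=\zeta(\rho,0,\tau)\in\operatorname{cl}V$ with $\rho>0$ and $a(\tau)>0$. Then $\partial\sigma(\rho e(\tau))=\{g(\tau)\}$. With the data of (S3) for $g=g(\tau)$, this gives
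$$T_\Gamma(\zeta_0)\subset(W+\mathbb R_+a_0)\cup(W-\mathbb R_+a_1).$$
The end point $L(M_0,g(\tau))$ is a limit of tangent spaces on $V$, and the same argument yields $D(L^{\rm fr})>0$. $\square$

**Proposition 4.2.** *If $\bar\zeta\in\Gamma\setminus\{0\}$, then every $\xi\in T^P_\Gamma(\bar\zeta)$ lies in some $L\in\mathcal L(\bar\zeta)$.*

*Proof.* Let $\xi=\lim(\zeta-\zeta')/h$, where the sequence index is suppressed. We pass to subsequences and interchange $\zeta$ and $\zeta'$ freely. By density, we may assume that each of the two sequences is of one type (free, sticking or sliding), and that $\tau\ne\tau'$ if both are sliding.

If both are free or both are sticking, then $\xi$ lies in $L^{\rm fr}$ or in $L^{\rm st}$, respectively, and this subspace belongs to $\mathcal S(\bar\zeta)$. Since $\bar\zeta\neq0$, in all other cases one sequence is sliding. Let it be $\zeta=\zeta(\rho,\lambda,\tau)$ with $\tau\to\bar\tau\in\mathcal I$, and write $\bar e,\bar g,\bar t$ for the values at $\bar\tau$.

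If $\bar\lambda=0$, then $\bar g$ lies on the line segment joining the values of $g$ at the end points of $\mathcal I$. By Lemma 3.3(2) and (S1),
$$L(M_0,\bar g)\in\mathcal L(\bar\zeta)\qquad\text{if }\bar\lambda=0.\tag{4.1}$$
If $\zeta'$ is free, then $\bar\lambda=0$ and $\xi=(x,-s,\mu\bar g,-\mu)$ with $s,\mu\ge0$. So $\xi$ lies in a member of the segment (S3), which is contained in $\mathcal L(\bar\zeta)$ by (4.1).

Now let $\zeta'$ be sticking or sliding. Since $\lambda g-\lambda'g'=\lambda'(g-g')+(\lambda-\lambda')g$, we have
$$\xi=(x,0,y+\mu\bar g,-\mu),\qquad(x,y)=\lim\frac{(v-v',\ \lambda'(g-g'))}{h},\qquad\langle x,y\rangle\ge0.$$
It suffices to find $M\ni(x,y)$ with $L(M,\bar g)\in\mathcal L(\bar\zeta)$. We distinguish four cases.

*(a) $\mathcal I=\{\bar\tau\}$ and $\zeta'$ is sticking.* Then $\bar\rho=0$ and $x\in\mathbb R\bar e$. Apply Lemma 3.3(1) and the last sentence of (S4).

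*(b) $\mathcal I=\{\bar\tau\}$ and $\zeta'$ is sliding.* Then $\tau'\to\bar\tau$, and
$$(v-v',\lambda'(g-g'))=(\rho-\rho')(e(\tau),0)+\int_{\tau'}^{\tau}(\rho'a\,t,\ \lambda'b\,t).$$
Put $m:=\int_{\tau'}^\tau(\rho'a+\lambda'b)$ and $\hat\beta:=m^{-1}\int_{\tau'}^\tau\lambda'b$. The integral above equals
$$m\big[((1-\hat\beta)\bar t,\ \hat\beta\bar t)+o(1)\big].$$
As $|\rho-\rho'|\le\|v-v'\|$, the quotients $(\rho-\rho')/h$ and $m/h$ are bounded. Hence $(x,y)\in M(\bar t,\beta)$ with $\beta=\lim\hat\beta$.

The number $\hat\beta$ is a weighted mean of the function $\beta(\rho',\lambda',\cdot)$. So it lies between two values of this function at regular parameters between $\tau'$ and $\tau$. In the limit we obtain $\beta^-\le\beta\le\beta^+$ with $L(M(\bar t,\beta^\pm),\bar g)\in\mathcal S(\bar\zeta)$. Now apply (S2).

*(c) $\mathcal I$ is not a point and $\bar\lambda=0$.* Both sequences are sliding. We have $g-g'=\int b\,t$ over an arc on which $t=\bar t+o(1)$, and hence $y\in\mathbb R\bar t$. Apply (4.1), Lemma 3.3(3) and (S2).

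*(d) $\mathcal I$ is not a point and $\bar\rho=0$.* Let $\tau_1,\tau_2$ be the end points of $\mathcal I$, so that $\mathcal I\cap\mathbb T_b=\{\tau_1,\tau_2\}$. The cone $N_K(\bar g)$ is pointed, and so $t(\tau_1)$ and $t(\tau_2)$ are independent. Choose $t_j=\pm t(\tau_j)$ such that
$$y=c_1t_1+c_2t_2,\qquad c_1,c_2\ge0.$$
By Lemma 3.3, $L(M,\bar g)\in\mathcal S(\bar\zeta)$ for the four corners $M$ in (S4). Therefore all $L(M_{\theta_1\theta_2},\bar g)$ belong to $\mathcal L(\bar\zeta)$, and it remains to verify (3.4). If $c_1c_2=0$, this follows from $\langle x,y\rangle\ge0$.

Let $c_1,c_2>0$, and let $d$ be an interior point of the cone spanned by $t_1,t_2$. Choose a compact convex set $C$ in the interior of this cone that contains $d$ and a neighborhood of $y$. The linear forms $\langle e(\tau_j),\cdot\rangle$ have no zero on $C$.

The vector $v$ is a nonnegative combination of the extreme unit normals of $K$ at $g$. Their parameters lie in $\mathbb T_b$ and can accumulate only at $\tau_1$ and $\tau_2$. So these normals eventually have no zero on $C$. They are nonnegative at $\lambda'(g-g')/h\in C$, hence positive on $C$. This gives $\langle v,d\rangle\ge0$.

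The same argument gives $\langle v',d\rangle\le0$ if $\zeta'$ is sliding, and $v'=0$ otherwise. Thus $\langle x,d\rangle\ge0$. Letting $d\to t_j$ proves (3.4). $\square$

## 5 On the equivalence of the regularity properties

**Theorem 5.1.** *Consider the GE (1.1). Let $\bar w\in Q(\bar u)$, $\bar y=f(\bar u)+\bar w$ and $A=\nabla f(\bar u)$. The following statements are equivalent.*

1. *$H$ is strongly metrically regular around $(\bar u,\bar y)$.*
2. *$H$ is metrically regular around $(\bar u,\bar y)$.*
3. *$\Delta_A$ is either positive on all of $\mathcal SQ(\bar u,\bar w)$ or negative on all of it.*

*Proof.* The implication 1 ⇒ 2 is immediate.

*2 ⇒ 3.* The limiting normal cone is outer semicontinuous. Hence (2.2) holds, with the same matrix $A$, at all points of $\operatorname{gph}Q$ near $(\bar u,\bar w)$. Fix a node $i$ and subspaces $L_j\in\mathcal SQ_{K_j}(\bar u^j,\bar w^j)$ for $j\ne i$. Let $D(L)$ be the value of $\Delta_A$ at the product (3.1) whose $i$-th factor is $L$.

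Suppose that $D(L)=0$ and that $L$ is visible at a point $\zeta$ close to $(\bar u^i,\bar w^i)$. Then there is $q\ne0$ such that $(A^Tq,q)$ is orthogonal to the product. After possibly changing the sign of $q$, its $i$-th block is a limiting normal at $\zeta$. The other blocks are limiting normals by (2.1). The limiting normal cone to a product is the product of the cones [21, Proposition 6.41], so we have contradicted (2.2).

By Proposition 4.1, $\Delta_A$ is nonzero and keeps its sign when one factor in (3.1) is changed. Changing the factors one after another gives statement 3.

*3 ⇒ 1.* Consider the locally Lipschitz mapping
$$\Phi(z):=f(J(z))+z-J(z)$$
near $\bar z:=\bar u+\bar w$. The mapping $z\mapsto(J(z),\Phi(z))$ is a homeomorphism onto $\operatorname{gph}H$. It therefore suffices to show that $\Phi$ has a Lipschitz local inverse at $\bar z$.

Assume that the sign in statement 3 is positive. For the negative sign, compose $\Phi$ with a reflection when applying Theorem 2.2. By outer semicontinuity and compactness, there are $c>0$ and an open ball $U$ around $\bar z$ such that
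$$\Delta_{\nabla f(J(z))}\ge c\quad\text{on }\mathcal SQ(J(z),z-J(z))\qquad\text{for all }z\in U.$$
In particular, $\det\nabla\Phi\ge c$ almost everywhere in $U$.

Let $E:=\{z\mid z^i=0\text{ for some }i\le p\}$, and let $z\in U\setminus E$. We claim that $\Phi$ is bi-Lipschitz near $z$. If not, there are $z_k\ne z_k'$ tending to $z$ with
$$\|\Phi(z_k)-\Phi(z_k')\|=o(\|z_k-z_k'\|).$$
In the limit we obtain a paratingent vector $(x,y)$ to $\operatorname{gph}Q$ with $\|x+y\|=1$ and $\nabla f(J(z))x+y=0$. By Proposition 4.2, $(x,y)$ lies in a product $L$ of members of the hulls. Hence $\Delta_{\nabla f(J(z))}(L)=0$, contrary to Lemma 3.5. This proves the claim.

By invariance of domain, $\Phi$ is a local homeomorphism on $U\setminus E$. The set $E$ is a finite union of subspaces of dimension $n-3$, so $\mathcal H^{n-2}(\Phi(E\cap\operatorname{cl}U))=0$. By Theorem 2.2, $\Phi$ is a local homeomorphism at $\bar z$ as well.

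Let $\Psi$ be its inverse on a small ball $V$ around $\bar y$. Outside the compact set $\Phi(E\cap\operatorname{cl}U)$, the mapping $\Psi$ is locally Lipschitz. There, $\nabla\Psi=(\nabla\Phi)^{-1}\circ\Psi$ is essentially bounded by a constant $\kappa$, so the local Lipschitz constants are at most $\kappa$. Almost every small translate of a given line segment in $V$ misses $\Phi(E\cap\operatorname{cl}U)$, because this set is $\mathcal H^{n-1}$-null. By continuity, $\Psi$ is $\kappa$-Lipschitz on $V$. $\square$

**Corollary 5.2.** *Let $C=C_1\times\dots\times C_p$, where the $C_i\subset\mathbb R^2$ are closed convex sets with nonempty interior. Let $h:\mathbb R^{2p}\to\mathbb R^{2p}$ be continuously differentiable. If $h+N_C$ is metrically regular around a point of its graph, then it is strongly metrically regular around this point.*

*Proof.* After a translation and an intersection with large discs, we may take $K_i:=C_i$ in (1.1). Put $u^R=\xi\in\mathbb R^{2p}$ and
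$$f(v,s,\xi):=(-\xi,\ \mathbf 1,\ h(\xi)+v),$$
where $\mathbf 1\in\mathbb R^p$ is the vector of ones. For small $y_2$, the inclusion $(y_1,y_2,y_3)\in H(v,s,\xi)$ holds if and only if
$$s=0,\qquad\xi=\big((1-y_{2,i})g^i-y_1^i\big)_{i=1}^p,\qquad v=y_3-h(\xi)$$
for a solution $g$ of
$$y_3\in h\Big(\big((1-y_{2,i})g^i-y_1^i\big)_{i=1}^p\Big)+N_C(g).$$
This is a smooth perturbation of $y_3\in h(g)+N_C(g)$. Its solution mapping has the Aubin property by the implicit mapping theorem under metric regularity [6, Section 3F]. Hence $H$ is metrically regular around the corresponding point, and strongly so by Theorem 5.1. Restricting to $y_1=0$, $y_2=0$ gives the assertion. $\square$

Thus the three-dimensional counterexample of [16] cannot be replaced by a planar convex body, or by a product of such bodies.

## 6 Application to isotropic friction

We now turn to the problem of [8], where $K_i=\mathcal F\mathbb B$ and $f(u)=Au-l$ with a positive definite matrix $A$. Put
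$$L_{e,\beta}:=L(M(e^\perp,\beta),\mathcal Fe).$$
By Lemma 3.2, or by [8, Proposition 9.1], $\mathcal S(0)$ consists of $L^{\rm fr}$, $L^{\rm st}$ and all $L_{e,\beta}$ with $\|e\|=1$ and $\beta\in[0,1]$. Those with $0<\beta<1$ are the tangent spaces at sliding points. Moreover, $\mathcal S(\zeta)\subset\mathcal S(0)$ for all $\zeta\in\Gamma$.

At a nonsmooth point $\zeta\ne0$, the set $\mathcal S(\zeta)$ has two elements. So if a solution has $k$ such nodes and no node with $\zeta=0$, Theorem 5.1 asks only for the signs of $2^k$ determinants.

**Example 6.1.** Let $p=1$, $n=3$, $\gamma>0$ and
$$A=\gamma\begin{pmatrix}1&0&1\\0&1&0\\1&0&2\end{pmatrix}.$$
Then $\Delta_A(L^{\rm fr})=\gamma^3$, $\Delta_A(L^{\rm st})=1$ and
$$\Delta_A(L_{e,\beta})=\gamma\big((1-\beta)\gamma+\beta\big)(1+\mathcal Fe_1).$$
For $\mathcal F>1$, at $\bar u=(-1,0,0)$ and $\bar w=0$, the two determinants are $\gamma^3$ and $\gamma^2(1-\mathcal F)$. Here $H$ is SCD regular but not metrically regular.

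For $\mathcal F<1$, the mapping $H$ is strongly metrically regular everywhere. However, the mean of the two limiting Jacobians of $\Phi$ at $0$ with $\beta=1$ and $e=(e_1,\pm e_2)$, $e_2\ne0$, has the determinant
$$\big(1+(\gamma-1)e_2^2\big)\big(\gamma e_1^2+e_2^2+\gamma\mathcal Fe_1\big).$$
This is negative for $e_1=-\mathcal F/2$ and $\gamma\ge4/\mathcal F^2$. So Clarke's generalized Jacobian of $\Phi$ at $0$ contains a singular matrix.

Define
$$m(\mathcal F):=\min\{\Delta_A(L)\mid L\in\mathcal SQ(0,0)\},\qquad\mathcal F^*:=\sup\{\mathcal F\mid m(\mathcal F)>0\}.$$
The existence of a sharp uniqueness threshold goes back to [1]. The next theorem identifies such a threshold with the loss of SCD regularity.

**Theorem 6.2.** *We have $\mathcal F^*\in(0,\infty]$, and the following statements are equivalent.*

1. *$\mathcal F<\mathcal F^*$.*
2. *For every load $l$, the mapping $H$ is SCD regular around $(u,0)$ for every solution $u$.*
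3. *For every load there is exactly one solution, and it is a Lipschitz function of the load.*

*If $\mathcal F>\mathcal F^*$, then the Newton matrix is singular at some solution, for some load, all of whose nodes are free, sticking or sliding. Moreover, there is a nonempty open set of loads with at least three solutions.*

*Proof.* A *configuration* $c$ assigns to each node either $L^{\rm fr}$, or $L^{\rm st}$, or a pair $(e^i,\beta_i)$. Let $P_c(\mathcal F_1,\dots,\mathcal F_p)$ be the corresponding value of $\Delta_A$ when node $i$ has the coefficient $\mathcal F_i\in\mathbb R$. In the basis
$$(e,0,0,0),\qquad((1-\beta)e^\perp,0,\beta e^\perp,0),\qquad(0,0,-\mathcal F_ie,1),$$
the denominator in (3.2) does not depend on $\mathcal F_i$. Hence $P_c$ is affine in each variable. Replacing $e^i$ by $-e^i$ has the same effect as replacing $\mathcal F_i$ by $-\mathcal F_i$. Therefore
$$m(\mathcal F)=\min_c\ \min_{[-\mathcal F,\mathcal F]^p}P_c,$$
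which is continuous and nonincreasing in $\mathcal F$.

When all $\mathcal F_i$ vanish, the subspaces are monotone, and $AX+Y$ is nonsingular for every positive definite $A$. Deforming $A$ to $I$ gives $P_c(0)>0$. So $\mathcal F^*>0$, and $m(\mathcal F)>0$ holds exactly for $\mathcal F<\mathcal F^*$.

For $\mathcal F>\mathcal F^*$ we have $m(\mathcal F)<0$. Otherwise some $P_c$ would be nonnegative on $[-\mathcal F,\mathcal F]^p$ and vanish at the interior point $(\mathcal F^*,\dots,\mathcal F^*)$. Being harmonic, it would vanish identically, contrary to $P_c(0)>0$.

*1 ⇔ 3.* The graph of $A+Q$ is a cone. So statement 3 is equivalent to strong metric regularity of $A+Q$ around $(0,0)$. The configuration with all nodes free gives $\det A>0$. By Theorem 5.1, statement 3 is therefore equivalent to $m(\mathcal F)>0$.

*1 ⇔ 2.* If $m(\mathcal F)>0$, then statement 2 follows from $\mathcal SQ(u,w)\subset\mathcal SQ(0,0)$. If $m(\mathcal F)\le0$, take a configuration with $\Delta_A\le0$. The mean of $\Delta_A$ over all sign changes of the directions $e^i$ is $P_c(0)>0$. The directions range over a connected torus, so $\Delta_A$ vanishes for some choice of them. Thus statement 2 fails for $l=0$, $u=0$.

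Now let $\mathcal F>\mathcal F^*$. Since $m(\mathcal F)<0$, the preceding argument can be started with all $\beta_i\in(0,1)$. We obtain two points of $\operatorname{gph}Q$ whose nodes are all free, sticking or sliding, one with $\Delta_A<0$ and one with $\Delta_A=0$. If $(u,w)$ is the second point, the load $l=Au+w$ gives the singular Newton matrix.

Finally, let $\Phi:=AJ+I-J$. Since $\langle u,w\rangle\ge0$ on $\operatorname{gph}Q$, this positively homogeneous mapping vanishes only at $0$. The same holds when $A$ is deformed linearly to $I$. Hence $\Phi$ is proper and has degree one. It is Lipschitz, and it is smooth outside a closed null set $Z$.

The first point provides an open set of loads that have a preimage with negative Jacobian determinant. By Sard's theorem, this set contains a regular value $l\notin\Phi(Z)$. The signs of the Jacobian determinants at the preimages of $l$ add up to one. So there are at least three preimages, and they persist for nearby loads. They give distinct solutions $u=J(z)$, because $z=u+l-Au$. $\square$

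The implication 2 ⇒ 3 uses the circle of sliding directions. In a planar problem there are only finitely many determinants, each a nonzero polynomial in $\mathcal F$. There, statement 2 fails for at most finitely many friction coefficients.

## 7 Conclusion

The SC derivative, which the Newton method of [8] uses to build its linear systems, also decides the Lipschitz stability of the contact problem. Nonzero determinants mean SCD regularity. Determinants of one sign mean both metric regularity and strong metric regularity, for every convex friction law of the form (1.2). For isotropic friction, SCD regularity is strictly weaker at an individual solution. Required for all loads, it is equivalent to global Lipschitz well-posedness.

## 8 Appendix

Definition (1.2) also makes sense for $K\subset\mathbb R^3$, as in models with a torsional slip component. Theorem 5.1 does not extend to this case. The example rests on a gradient that winds several times around the origin, an idea found in [7, Example BE.4]; compare also [16].

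**Proposition 8.1.** *There are a norm $\sigma$ on $\mathbb R^3$ and a symmetric positive definite matrix $A$ such that, with three contact nodes, $A+Q$ is metrically regular but not strongly metrically regular around some point.*

*Proof.* For $x=\|x\|\exp(\mathrm i\phi)\in\mathbb R^2$, put $\psi(x):=\|x\|^2\cos4\phi$. This is an even $C^{1,1}$ function, and
$$\nabla\psi(x)=\|x\|\exp(-3\mathrm i\phi)\,\big(3-\exp(8\mathrm i\phi)\big).$$
The argument of this vector has $\phi$-derivative in $[-7,-1]$ and total increment $-6\pi$. So $\nabla\psi$ is a bi-Lipschitz homeomorphism followed by the winding map $(\|x\|,\phi)\mapsto(\|x\|,-3\phi)$. It is metrically regular around $(0,0)$, but not injective near $0$.

Let
$$\sigma(v):=\|v\|+\epsilon\,\psi(v_1,v_2)/\|v\|.$$
On the unit sphere, the Hessian of the second summand annihilates $v$ and is $O(\epsilon)$ wherever it exists. Hence $\sigma$ is a norm for small $\epsilon>0$. With $\kappa:=1+\epsilon$ we have $\nabla\sigma(1,0,0)=(\kappa,0,0)$.

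Take nodes $(v^i,s^i)$, $i=0,1,2$, with reference values
$$\bar v^0=(0,0,1),\qquad\bar v^1=\bar v^2=(1,0,0),\qquad\bar s^i=0,\qquad\bar\lambda^i=1.$$
Let $A$ be the identity, except on the two triples $(v^0_j,v^j_1,s^j)$, $j=1,2$. On each of these, let it be the positive definite matrix
$$\begin{pmatrix}1&1&3/\kappa\\1&2&0\\3/\kappa&0&19\end{pmatrix}.$$

Near the reference point all $s^i$ vanish, and each regularity property of $A+Q$ is equivalent to the same property of the Lipschitz mapping $(v,\lambda)\mapsto y\in(A+Q)(v,0)$. Neither property is affected by adding a mapping whose Lipschitz modulus at the reference point is zero [6, Sections 3F and 3G]. We may therefore linearize at nodes 1 and 2, and replace $\lambda^0\nabla\sigma(v^0)$ by $(x+\epsilon\nabla\psi(x),\lambda^0)$, where $x=(v^0_1,v^0_2)$.

The variables $(v^0_3,\lambda^0)$ and $(v_2^j,v_3^j)$, $j=1,2$, then form invertible linear blocks. Let $\xi,\mu\in\mathbb R^2$ be the increments of $(v_1^1,v_1^2)$ and $(\lambda^1,\lambda^2)$. Up to constants, the remaining components are
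$$y_1=2x+\xi+\epsilon\nabla\psi(x),\qquad y_2=x+2\xi+\kappa\mu,\qquad y_3=\frac3\kappa x-\mu.$$
For fixed $x$, the pair $(y_2,y_3)$ determines $(\xi,\mu)$, and
$$y_1-\tfrac12(y_2+\kappa y_3)=\epsilon\nabla\psi(x).$$
After invertible linear changes of variables, the mapping is thus the product of $\epsilon\nabla\psi$ and an identity. It is metrically regular and not locally injective. $\square$
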